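# On the Best Error Bound for Output Codes with Small Binary Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiclass error of an error-correcting output code (ECOC) is commonly bounded by a multiple of the error rate of its binary classifiers. We ask how small this multiple can be when each binary problem involves at most $s$ of the $K$ classes. We consider hard decisions, arbitrary deterministic decoders, and bounds that hold for every set of examples. For even $s$ and $K\to\infty$, the best multiple is shown to be

$$\left(4-\frac{2}{1+\Theta(\kappa^2)}+o(1)\right)\frac{K-1}{s},\qquad \kappa=\frac{s\log K}{K-1}.$$

Thus, for even $s\ge4$, the known bound for $s/2$ versus $s/2$ matrices can be asymptotically halved by another matrix exactly when $s=o(K/\log K)$. It is asymptotically optimal exactly when $s=\omega(K/\log K)$. The lower bound rests on a version of the Graham–Pollak theorem that depends on the average, rather than the maximum, multiplicity of a covering.

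**Keywords:** Error-correcting output codes, α vs. β matrices, Plotkin bound, Graham–Pollak theorem

## 1. Introduction

A multiclass problem can be solved by training binary classifiers on subsets of the classes and decoding their outputs (Dietterich and Bakiri, 1995, Allwein et al., 2000). Small subsets keep each training problem small. The price is that a classifier may answer arbitrarily on the classes it has not seen, and the decoder must tolerate those answers.

Klautau et al. (2003) quantified this price. Refining results of Guruswami and Sahai (1999) and Allwein et al. (2000), they bounded the multiclass error rate by a multiple of the binary error rate for the α vs. β matrices, which contain every problem with α positive and β negative classes. The multiple is $K-1$ for all-pairs and tends to 4 for $\alpha=\beta=K/2$. More generally, it is about $4K/s$ for $\alpha=\beta=s/2\ge2$. Their analysis leaves open whether another matrix or decoder can do better with binary problems of the same size.

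We answer this question for hard decisions and deterministic decoders. Let $\Gamma(K,s)$ be the best multiple when each binary problem involves at most $s$ classes. With logarithms to base 2, define

$$\theta\stackrel{\text{def}}{=}\frac{s}{K-1}\qquad\text{and}\qquad\kappa\stackrel{\text{def}}{=}\theta\log K.$$

We prove that for an absolute constant $c>0$, as $K\to\infty$ and uniformly over even $s\le K$,

$$4-\frac{2}{1+c\kappa^2}-o(1)\;\le\;\theta\,\Gamma(K,s)\;\le\;4-\frac{2}{1+32\kappa^2}+o(1).\tag{1}$$

The normalized optimum therefore moves from 2 to 4 as $s$ passes through the scale $K/\log K$. For fixed $\kappa$ and $K\to\infty$, it is $2+\Theta(\kappa^2)$ when $\kappa$ is small and $4-\Theta(\kappa^{-2})$ when $\kappa$ is large.

The lower bound needs two results of independent interest. The first says that if a complete graph on $K$ vertices is covered by $B$ complete bipartite graphs, and the average edge is covered $1+\mu$ times, then $\log K=O(\sqrt{B\mu}+\log 2B)$. The second says that a matrix with bounded column size, whose minimum distance is $1-\eta$ times the corresponding Plotkin bound, has asymptotic rate $O(\sqrt\eta)$. Constructions show that neither square root can be improved in general.

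Section 2 fixes the notation and reviews earlier bounds. Section 3 proves the lower bounds, Section 4 gives the constructions, and Section 5 concludes.

## 2. Background on ECOC Matrices with Zero Entries

An *ECOC matrix* is a matrix $\mathbf M\in\{-1,0,1\}^{K\times B}$ with $K\ge2$ and no all-zero row. Rows correspond to classes and columns to binary classifiers. A zero marks a class that the classifier does not see. We call $\mathbf M$ *$s$-limited*, where $2\le s\le K$, if every column has at most $s$ non-zero entries. Columns lacking one of the two signs are allowed for convenience; deleting them changes none of the distances between rows defined below. We write $B_1^{max}$ and $\overline{B_1}$ for the largest and the average number of non-zero entries in a row.

The *partial distance* between $x,y\in\{-1,0,1\}^B$ is

$$\delta(x,y)\stackrel{\text{def}}{=}|\{b:x_by_b=-1\}|.$$

Let $\rho_1$ and $\overline\rho$ be its minimum and its average over pairs of rows belonging to different classes. For example, all-pairs is 2-limited and has $B_1^{max}=K-1$ and $\rho_1=\overline\rho=1$.

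For each example, the binary classifiers return hard decisions $\mathbf h\in\{-1,1\}^B$. A *decoder* is any function from $\{-1,1\}^B$ to the classes. An example whose class has row $x$ contributes $\delta(\mathbf h,x)$ binary errors. As in Klautau et al. (2003), the binary error rate $\overline\varepsilon_b$ on a set of $N$ examples is the total number of binary errors divided by the total number of non-zero entries in the examples' rows. The fraction of examples decoded incorrectly is $\overline\varepsilon_K$.

The *factor* of a matrix and decoder is the least $F$ such that $\overline\varepsilon_K\le F\,\overline\varepsilon_b$ for all sets of examples and all hard decisions. We define $\Gamma(K,s)$ as the infimum of the factor over all $s$-limited matrices with $K$ rows and all decoders.

The upper bound in the next lemma is essentially Equation (4) of Klautau et al. (2003). It uses a decoder that ignores zero entries, as considered, for example, by Escalera et al. (2010).

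**Lemma 1** If $\rho_1\ge1$, the least factor of $\mathbf M$ over all decoders is

$$\frac{B_1^{max}}{\lceil\rho_1/2\rceil}.$$

If $\rho_1=0$, no decoder has a finite factor.

**Proof** Let $t=\lceil\rho_1/2\rceil$, and decode to a row $y$ minimizing $\delta(\mathbf h,y)$. If this decision is wrong and the correct row is $x$, then

$$\rho_1\le\delta(x,y)\le\delta(\mathbf h,x)+\delta(\mathbf h,y)\le2\delta(\mathbf h,x),$$

where the second inequality holds because $\mathbf h$ has no zeros. Each multiclass error thus requires $t$ binary errors. The denominator of $\overline\varepsilon_b$ is at most $NB_1^{max}$, which gives the upper bound.

Conversely, take rows $x,y$ at distance $\rho_1$. Dividing their conflicting columns as evenly as possible gives an $\mathbf h$ with $\delta(\mathbf h,x)\le t$ and $\delta(\mathbf h,y)\le t$. Any decoder is wrong on $\mathbf h$ for one of these two classes. Add to this misclassified example $N-1$ examples with no binary errors, all from a class whose row has $B_1^{max}$ non-zero entries. Then $\overline\varepsilon_K\ge1/N$ and $\overline\varepsilon_b\le t/((N-1)B_1^{max})$. Let $N\to\infty$. □

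Let $s_b$ be the number of non-zero entries in column $b$. This column contributes to the distance of at most $s_b^2/2$ ordered pairs of rows. For an $s$-limited matrix, the counting argument of Plotkin (1960) therefore gives

$$\rho_1\le\overline\rho\le\frac{\sum_bs_b^2}{2K(K-1)}\le\frac{\theta\,\overline{B_1}}2.\tag{2}$$

By symmetry, the $s/2$ vs. $s/2$ matrix has equality throughout. Consequently, for even $s$,

$$2\le\theta\,\Gamma(K,s)\le4.\tag{3}$$

For even $s\ge4$, that matrix has $\rho_1=\binom{K-2}{s-2}\binom{s-2}{s/2-1}\ge K-2$. Its factor under the best decoder is then $(4-o(1))/\theta$.

A column can also be read as a complete bipartite graph on the classes. A matrix with $\rho_1\ge1$ is then a covering of the complete graph. Hansel (1964) proved that every such matrix satisfies

$$\overline{B_1}\ge\log K.\tag{4}$$

Kim and Lee (2023) and Alon (2023) strengthened (4) for larger $\rho_1$, by an additive term of order at most $\rho_1\log\log K$. Langberg et al. (2025) studied these matrices under the name *box codes*. Gu (2015) studied the order of magnitude of $B$ when the columns have bounded size.

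For fixed $\kappa$, these bounds on $\overline{B_1}$ combined with (2) give, in the limit, only

$$\theta\,\Gamma(K,s)\ge\min_{t=1,2,\ldots}\max\{4-2/t,\ \kappa/t\}.$$

The right side equals 2 for all $\kappa\le2$, and is $4-\Theta(1/\kappa)$ for large $\kappa$. By (1), it has the wrong behavior at both ends.

A second line of work bounds $K$ in terms of $B$. Graham and Pollak (1971) proved that $K\le B+1$ if all distances equal 1. Alon (1997) used polynomials to show that $K\le\sum_{i\le k}2^i\binom Bi$ if all distances lie between 1 and $k$. For refinements, see Huang and Sudakov (2012) and Alon et al. (2023). These results need a bound on the largest distance, whereas near-equality in (2) controls only the average.

## 3. Lower Bounds

We first treat general matrices whose average distance is close to the minimum. We then specialize to $s$-limited matrices, and finally to the factor.

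### 3.1 Bounds for General Matrices

The next proof builds on the polynomial method of Alon (1997). It also applies the pigeonhole principle to column counts, as in the proof of the Graham–Pollak theorem by Vishwanathan (2010). The additional idea is to compare long lists of rows at every dyadic scale.

**Theorem 2** For any ECOC matrix with $\rho_1\ge1$ and $\mu=\overline\rho-\rho_1$,

$$\log K\le120\sqrt{B\mu}+2\log B+9.$$

**Proof** Choose $m=2^L$ with $2B\le m<4B$. We may assume $K\ge2m$, since otherwise $K<8B$. A *list* is a sequence $X=(x^1,\ldots,x^m)$ of distinct rows. There are at least $(K/2)^m$ lists.

For each level $i=0,\ldots,L$, divide the $m$ positions into consecutive blocks of length $2^i$. Write $j\sim_ij'$ if positions $j$ and $j'$ lie in the same block. The *level-$i$ counts* of a list are the numbers of $+1$ entries and of $-1$ entries in each column within each block. There are

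$$r_i=2Bm/2^i$$

such counts. For lists $X$ and $Y=(y^1,\ldots,y^m)$, define

$$S_i(X,Y)\stackrel{\text{def}}{=}\sum_{j=1}^m\delta(x^j,y^j)+\sum_{\substack{j\sim_ij'\\ j\ne j'}}\bigl(\delta(x^j,y^{j'})-\rho_1\bigr),$$

where the second sum is over ordered pairs.

Suppose a given block and column have counts $(p,q)$ in $X$ and $(p',q')$ in $Y$. They contribute $pq'+qp'$ to the sum of distances. Hence $S_i(X,Y)$ is an integer and, for fixed $X$, an affine function of the level-$i$ counts of $Y$.

For $0\le i<L$, let

$$D_i(X)\stackrel{\text{def}}{=}S_{i+1}(X,X)-S_i(X,X).$$

This is a sum of $m2^i$ terms of the form $\delta(x^j,x^{j'})-\rho_1$ with $j\ne j'$. Thus $0\le D_i(X)<m^3$, and its average over all lists is $m2^i\mu$. The *signature* of $X$ consists of $D_0(X),\ldots,D_{L-1}(X)$ and the level-$L$ counts. The signature determines the *cost*

$$C(X)\stackrel{\text{def}}{=}\sum_{i=0}^{L-1}\log\binom{r_i+D_i(X)}{r_i}.$$

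*Step 1: a dimension bound.* Let $\mathcal F$ be a family of lists with a common signature and cost $C$. Assume that $x^j\ne y^{j'}$ whenever $X,Y\in\mathcal F$ and $j\ne j'$. We claim that $|\mathcal F|\le2^C$.

For every $X\in\mathcal F$ we have $S_i(X,X)=\sigma_i$, where $\sigma_0=0$ and $\sigma_{i+1}=\sigma_i+D_i$. Define a real function on $\mathcal F$ by

$$P_X(Y)\stackrel{\text{def}}{=}\prod_{i=0}^{L-1}\ \prod_{v=\sigma_i+1}^{\sigma_{i+1}}\bigl(S_i(X,Y)-v\bigr).$$

Then $P_X(X)\ne0$. For $Y\in\mathcal F$ different from $X$, three facts hold:

- $S_0(X,Y)>\sigma_0$, because $\rho_1\ge1$.
- $S_L(X,Y)=\sigma_L$, because $X$ and $Y$ have the same level-$L$ counts.
- $S_i(X,Y)$ is non-decreasing in $i$, because every added term involves two different rows.

Take the largest $i$ with $S_i(X,Y)>\sigma_i$. Then $i<L$ and

$$\sigma_i<S_i(X,Y)\le S_{i+1}(X,Y)\le\sigma_{i+1},$$

so $P_X(Y)=0$. The functions $P_X$ are therefore linearly independent.

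The factor of $P_X$ with index $i$ is a polynomial of degree at most $D_i$ in the $r_i$ level-$i$ counts of $Y$. Hence all the $P_X$ lie in one space of dimension at most $\prod_i\binom{r_i+D_i}{r_i}=2^C$. This proves the claim.

*Step 2: the average cost.* For integers $1\le u\le v$,

$$\log\binom{u+v}u\le u\log(2ev/u)\le6u^{3/4}v^{1/4}.$$

It follows that for all integers $r\ge1$ and $D\ge0$,

$$\log\binom{r+D}r\le6\min\{r^{3/4}D^{1/4},\ r^{1/4}D^{3/4}\}.$$

The right side is concave in $D$. If $\mu>0$, put $q_i=4^i\mu/(2B)$. By Jensen's inequality, the average cost of a list is at most

$$6m\sqrt{2B\mu}\sum_i\min\{q_i^{1/4},q_i^{-1/4}\}\le6m\sqrt{2B\mu}\cdot\frac2{1-2^{-1/2}}\le60m\sqrt{B\mu}.$$

If $\mu=0$, every cost is zero. In either case, at least half of the lists have cost at most $120m\sqrt{B\mu}$. Call these lists *cheap*.

*Step 3: counting.* Color the rows independently and uniformly with colors $1,\ldots,m$. For a given list, the probability that $x^j$ has color $j$ for every $j$ is $m^{-m}$. So for some coloring, at least $\frac12(K/(2m))^m$ cheap lists have this property. Those among them that share a signature satisfy the assumptions of Step 1.

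The number of signatures is at most $m^{3L}(m+1)^{2B}\le2^{3L^2}(4B)^m$. Therefore

$$\frac12\left(\frac K{2m}\right)^m\le2^{3L^2}(4B)^m\,2^{120m\sqrt{B\mu}}.$$

Take logarithms and divide by $m$. The theorem follows from $2m<8B$ and $(3L^2+1)/2^L\le4$. □

The square-root term has the right order over a wide range of $\mu$.

**Corollary 3** For large $K$ and $K^{-1/5}\le\mu\le\log K$, the least number of columns in a matrix with $K$ rows, $\rho_1\ge1$ and $\overline\rho\le1+\mu$ is $\Theta((\log K)^2/\mu)$.

**Proof** By Theorem 2, either $120\sqrt{B\mu}\ge\frac12\log K$ or $B\ge2^{-9/2}K^{1/4}$. Each alternative implies the lower bound.

For the upper bound, let $\ell=\lceil\log K\rceil$ and divide the classes as evenly as possible into $G=\lceil\ell/\mu\rceil$ groups. For each $j<G$, use one column that separates group $j$ from all later groups. Give each group $\ell$ further columns of its own, in which its classes receive distinct binary words.

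Rows from different groups have distance 1. At most a fraction $1/G$ of the pairs lie within a group, so $\overline\rho\le1+\ell/G\le1+\mu$. The number of columns is at most $G(\ell+1)$. □

### 3.2 Bounds for Matrices with Small Binary Problems

The factor depends on the number of non-zero entries in a row, while $B$ may be arbitrarily large. However, if (2) is nearly tight, few non-zero entries lie in columns that are at most half full. We merge those columns before applying Theorem 2.

**Theorem 4** For any $s$-limited ECOC matrix with $\rho_1\ge1$, let $n=\overline{B_1}$ and define $\eta\in[0,1)$ by $\rho_1=(1-\eta)\theta n/2$. Then

$$\log K\le1440\,n\sqrt\eta+4\log n+13.$$

**Proof** The statement is immediate for $K<8$, and follows from (4) for $\eta>1/64$. Assume $K\ge8$ and $\eta\le1/64$, and put $w=\eta\theta n$.

Call column $b$ *light* if $s_b\le s/2$, and *heavy* otherwise. We have $\sum_bs_b=nK$, and (2) gives $\sum_bs_b^2\ge(1-\eta)snK$. Hence

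$$\sum_bs_b(s-s_b)\le\eta snK,$$

and the light columns contain at most $2\eta nK$ non-zero entries. Let $R$ be the set of rows with at most $4\eta n$ non-zero entries in light columns. Then $|R|\ge K/2$.

Assign the light columns independently and uniformly to $\lceil n/\theta\rceil$ bins. Let $J(x,y)$ be the number of ordered pairs $(b,b')$ of distinct light columns in the same bin with $x_b\ne0$ and $y_{b'}\ne0$. For all $x,y\in R$, including $x=y$,

$$\mathbb E\,J(x,y)\le\frac{(4\eta n)^2}{n/\theta}\le\frac w4.$$

We can therefore fix an assignment for which the average of $J(x,x)$ over $R$, plus the average of $J(x,y)$ over distinct $x,y\in R$, is at most $w/2$. The set $R'=\{x\in R:J(x,x)\le w\}$ has at least $K/4\ge2$ elements.

Form a matrix $\mathbf M'$ with rows indexed by $R'$. Keep the heavy columns and replace each bin by a single column. If a row has exactly one non-zero entry in a bin, copy that entry to the new column, and otherwise write zero. For distinct $x,y\in R'$, the new distance $\delta'$ satisfies

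$$\delta(x,y)-2w\le\delta'(x,y)\le\delta(x,y)+J(x,y).$$

Indeed, a conflict is lost only if $x$ or $y$ has a second non-zero entry in its bin, and this affects at most $J(x,x)+J(y,y)$ conflicts. Every new conflict is counted by $J(x,y)$.

The minimum distance of $\mathbf M'$ is at least $\rho_1-2w=(1-5\eta)\theta n/2>0$, and hence at least 1. By (2), the non-negative quantity $\delta(x,y)-\rho_1$ has average at most $w/2$ over all pairs of distinct rows of $\mathbf M$. The set $R'$ contains at least $K^2/32$ ordered pairs of distinct rows. Restricting to $R'$ thus multiplies this average, and that of $J$, by at most 32. So the average distance of $\mathbf M'$ exceeds its minimum by

$$\mu'\le16w+16w+2w=34\eta\theta n.$$

There are at most $2nK/s$ heavy columns. Since $K\ge8$, $\theta\le8/7$ and, by (4), $n\ge3$, the number of columns of $\mathbf M'$ is

$$B'\le\frac{2nK}s+\frac n\theta+1\le\frac{4n}\theta.$$

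It follows that $\sqrt{B'\mu'}\le12n\sqrt\eta$. Also $B'\le2n^2$, because $\theta n\ge2$ by (2). Theorem 2 now gives

$$\log(K/4)\le1440\,n\sqrt\eta+2\log(2n^2)+9.\qquad\square$$

### 3.3 Bounds on the Factor

By Lemma 1 and (2), a factor below $4/\theta$ is possible only through the rounding in $\lceil\rho_1/2\rceil$. The relative gain from rounding is at most $1/\rho_1$, so it survives only if $\eta$ is smaller than that. Theorem 4 limits the number of classes for which this can happen.

**Theorem 5** Let $c=10^{-8}$. As $K\to\infty$, uniformly over $2\le s\le K$,

$$\theta\,\Gamma(K,s)\ge4-\frac2{1+c\kappa^2}-o(1).$$

**Proof** Take an $s$-limited matrix with $\rho_1\ge1$, and let $n$ and $\eta$ be as in Theorem 4. Put $t=\lceil\rho_1/2\rceil$ and $\Delta=4-\theta n/t$. By Lemma 1, it suffices to show that $\Delta\le2/(1+c\kappa^2)+o(1)$, uniformly over such matrices. We may assume $\Delta>0$.

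Equation (2) gives $\theta n\ge2\rho_1\ge4t-2$, so $\Delta\le2/t$. This settles the cases $t\ge\log K$ and $\kappa\le1/\log K$.

In the remaining case, $n\le4t/\theta\le4(\log K)^3$. Once $K$ exceeds an absolute constant, $4\log n+13\le\frac12\log K$, and Theorem 4 yields $\kappa\le2880\,\theta n\sqrt\eta$. Moreover,

$$(\theta n)^2\eta=\theta n(\theta n-2\rho_1)\le4t(2-\Delta t).$$

With $z=\kappa^2/(4\cdot2880^2)$ and $u=1/t$, these two inequalities give $\Delta\le2u-zu^2$. Therefore

$$(2+z)\Delta\le4u+2(1-u)zu-(zu)^2\le4u+(1-u)^2=(1+u)^2\le4.$$

Hence $\Delta\le2/(1+z/2)$, and $z/2\ge c\kappa^2$. □

The proof bounds $\overline{B_1}/t$, and not only $B_1^{max}/t$. Theorem 5 therefore remains true if the factor is required to hold only on sets with equally many examples from every class. To see this, place the misclassified example of Lemma 1 in such a set, and give all other examples no binary errors.

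## 4. Constructions

We now build matrices that nearly attain (2) with a small odd value of $\rho_1$, while $\log K$ remains a constant fraction of the number of non-zero entries in a row.

### 4.1 The Base Matrix

The building block is a classical cyclic decomposition of the complete graph (Rosa, 1967).

**Lemma 6** For every integer $a\ge2$, there is a matrix $\mathbf M^*$ with $2a^2$ rows in which any two rows have distance exactly 1, every row has $2a$ non-zero entries, and every column has at most $2a$.

**Proof** Index rows and columns by the integers modulo $2a^2+1$. In column $b$, put $+1$ in rows $b+\{0,1,\ldots,a-1\}$ and $-1$ in rows $b+\{a,2a,\ldots,a^2\}$.

The differences $ja-i$, for $1\le j\le a$ and $0\le i<a$, take each value $1,\ldots,a^2$ once. For two distinct rows, exactly one of their two differences modulo $2a^2+1$ lies in this range. The rows therefore conflict in exactly one column. Finally, delete any one row. □

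For example, when $a=2$, the columns before the deletion are the nine cyclic shifts of $(+1,+1,-1,0,-1,0,0,0,0)$.

### 4.2 Expanding the Base Matrix

We use the following theorem of Wilson (1975). For fixed $k\ge2$ and all sufficiently large $v\equiv1\pmod{k(k-1)}$, there is a system of $k$-element *lines* on $v$ points such that any two points lie on exactly one line. Each point then lies on $(v-1)/(k-1)$ lines.

Each point will represent a group of classes. On every line through it, the group owns two rows of $\mathbf M^*$. The choice between these rows helps distinguish the classes within the group, and has no effect on their distances to other groups.

**Theorem 7** Fix integers $a\ge2$ and $t\ge1$. Let $K\to\infty$, with $s$ varying so that $\kappa\to\kappa_0$, where $0<\kappa_0\le(2t-1)/a$. For large $K$, there is an $s$-limited matrix with $K$ rows, $\rho_1=2t-1$, and $B_1$ non-zero entries in every row, such that

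$$\theta B_1\to2(2t-1)\frac{a^2}{a^2-1}.$$

**Proof** Let $d=2t-1$ and $Q=2\lfloor s/(2a)\rfloor$. Let $v$ be the least integer with $v\equiv1\pmod{a^2(a^2-1)}$ and $vQ\ge K$. Both $s$ and $K/s$ tend to infinity, so $v\to\infty$ and $\theta v\to a$.

Take a system of lines of size $a^2$ on $v$ points, and repeat each line $d$ times. From now on, the copies count as different lines. Any two points lie on $d$ common lines, and each point lies on

$$\ell=\frac{d(v-1)}{a^2-1}$$

lines. We have

$$\frac\ell{\log K}=\frac{\theta\ell}\kappa\to\frac{da}{(a^2-1)\kappa_0}\ge\frac{a^2}{a^2-1}>1.$$

Thus, for large $K$, $\ell\ge d$ and $2^\ell/(\ell+1)^{d-1}\ge K\ge Q$.

The greedy argument of Gilbert (1952) now gives a code $W\subseteq\{0,1\}^\ell$ with $Q$ words and minimum Hamming distance at least $d$ that is closed under complementation. Indeed, while fewer than $Q$ words have been chosen, some word is at distance at least $d$ from all of them. Its complement has the same property, and we add both. In each coordinate, exactly half of the words of $W$ equal 1.

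Give each line its own copy of the columns of $\mathbf M^*$. Distribute the $2a^2$ rows of this copy among the $a^2$ points of the line, giving each point two rows labeled 0 and 1.

The classes are the pairs $(p,\omega)$, where $p$ is a point and $\omega\in W$. In the columns of the $j$-th line through $p$, class $(p,\omega)$ uses the row of $p$ labeled $\omega_j$. All its other entries are zero.

Classes with different points share $d$ lines, each contributing 1 to their distance. Two classes $(p,\omega)$ and $(p,\omega')$ have distance equal to the Hamming distance between $\omega$ and $\omega'$, which is at least $d$. Each row of each copy of $\mathbf M^*$ is used by $Q/2$ classes, so every column has at most $2a\cdot Q/2\le s$ non-zero entries.

Every row has $B_1=2a\ell$ non-zero entries, which gives the stated limit. Keep any $K$ of the $vQ$ classes. Since $K>Q$, two of them have different points, and so $\rho_1=d$. □

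This also shows that the exponent in Theorem 4 is optimal. For $t=1$ and $\kappa_0=1/a$, we obtain $\eta\to1/a^2$ and

$$\frac{\log K}{B_1}\to\frac{a^2-1}{2a^3}\ge\frac3{8a}.$$

The rate $(\log K)/B_1$ is thus of order $\sqrt\eta$. By comparison, ordinary binary codes of relative distance $(1-\eta)/2$ have asymptotic rate $O(\eta^2\log(1/\eta))$ for small $\eta$ (McEliece et al., 1977).

### 4.3 The Resulting Factor

**Theorem 8** As $K\to\infty$, uniformly over even $s$ with $2\le s\le K$,

$$\theta\,\Gamma(K,s)\le4-\frac2{1+32\kappa^2}+o(1).$$

**Proof** By passing to subsequences, it suffices to treat sequences along which $\kappa\to\kappa_0\in[0,\infty]$. If $\kappa_0=\infty$, the result follows from (3).

If $\kappa_0=0$, divide the classes into $\lceil2K/s\rceil$ groups of size at most $s/2$. Use one column for each pair of groups. Give each group $\lceil\log K\rceil$ further columns, in which its classes receive distinct binary words. Then $\rho_1\ge1$ and $B_1^{max}\le2(K-1)/s+2\log K$. Lemma 1 gives $\theta\,\Gamma(K,s)\le2+2\kappa\to2$.

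For $0<\kappa_0<\infty$, Theorem 7 and Lemma 1 give

$$\limsup\theta\,\Gamma(K,s)\le\left(4-\frac2t\right)\frac{a^2}{a^2-1}\qquad\text{whenever }\kappa_0\le\frac{2t-1}a.\tag{5}$$

If $\kappa_0\le1/4$, take $t=1$ and $a=\lfloor1/\kappa_0\rfloor$. Then $a\ge4$ and $a\ge3/(4\kappa_0)$, so $a^2-1\ge1/(2\kappa_0^2)$. The bound in (5) is at most

$$2+4\kappa_0^2\le4-\frac2{1+32\kappa_0^2}.$$

If $\kappa_0>1/4$, let $j=\lceil2\kappa_0\rceil\le4\kappa_0$, and take $t=j^2$ and $a=2j$. Then $(2t-1)/a\ge j/2\ge\kappa_0$. The bound in (5) equals

$$4-\frac4{4j^2-1}\le4-\frac1{16\kappa_0^2}\le4-\frac2{1+32\kappa_0^2}.\qquad\square$$

Theorems 5 and 8 together prove (1). In particular, for even $s=s(K)$, the normalized optimum $\theta\,\Gamma(K,s)$ tends to 2 if and only if $\kappa\to0$, and to 4 if and only if $\kappa\to\infty$.

## 5. Conclusions

For hard decisions and deterministic decoding, we determined how far the worst-case bound for $s/2$ vs. $s/2$ matrices can be improved without enlarging the binary problems. For even $s\ge4$ and $K\to\infty$, it can be halved, and no more, when $s=o(K/\log K)$. No matrix or decoder improves its leading constant when $s=\omega(K/\log K)$. On the scale $K/\log K$ the optimum lies strictly between these extremes, and approaches them at rates $\kappa^2$ and $\kappa^{-2}$.

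The constants $c$ and 32 in (1) are far apart, and we have not determined the limit of $\theta\,\Gamma(K,s)$ for fixed $\kappa$, or shown that it exists. The results do not cover randomized or confidence-valued decoding, and they do not address how difficult the binary problems are to learn.
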